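# The range of boundary limits of high dimensional PCA under second moments alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the leading population eigenvalues are of order $d/n$, where $d$ is the dimension and $n$ the sample size, principal component analysis (PCA) is on the boundary between consistency and strong inconsistency. Jung, Sen and Marron found its limit there for fixed $n$, assuming mixing and fourth moments. We study independent, identically distributed observations with an arbitrary distribution of finite variance. The spectral measure of the sample covariance matrix in the first $m$ population directions is approximated by an explicit function of the leading scores and the noise lengths. On the scale $s$, the mean squared error of its normalized Stieltjes transform is of order at most $m\lambda_{m+1}/s$ for all $n$ and $d$, and this order is optimal. For fixed $m$ and $\lambda_{m+1}=o(s)$, we give a necessary and sufficient condition for convergence of the spectral measure. We list all of its possible limits, for fixed and for growing $n$, and determine exactly when the law of Jung, Sen and Marron holds.

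*Keywords:* Principal component analysis, high dimension low sample size, spiked covariance model, spectral measure, geometric representation

## 1. Introduction

PCA is routinely applied to High Dimension, Low Sample Size (HDLSS) data, whose variables are often heavy tailed and dependent in ways that are hard to model. What can be said about it when only the covariance matrix is specified? This paper answers that question, to first order, in the spiked covariance model.

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent and identically distributed (i.i.d.) with mean zero. Their covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and eigenvectors $u_j$, and we put $U=[u_1,\dots,u_m]$. The ordered eigenvalues and eigenvectors of $S=n^{-1}\sum_iX_iX_i'$ are $\hat\lambda_k$ and $\hat u_k$. Those of any other symmetric matrix $A$ are $\varphi_k(A)$ and $v_k(A)$.

Following [1, 2], Jung, Sen and Marron [3] fix $n$ and let $d\to\infty$, with $\lambda_j=\sigma_j^2d$ for $j\le m$ and $d^{-1}\sum_{j>m}\lambda_j\to\tau^2$. They assume a sphericity condition on the tail eigenvalues, and that the standardized components have fourth moments and are $\rho$-mixing. Their Theorem 2 gives

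$$
\frac{n\hat\lambda_k}{d}\Longrightarrow\varphi_k(A)+\tau^2,\qquad 
U'\hat u_k\Longrightarrow\frac{\pm v_k(A)}{\sqrt{1+\tau^2/\varphi_k(A)}},\qquad k\le m, \tag{1}
$$

where $A$ is the scaled sample covariance matrix of the first $m$ scores. The other nonzero scaled eigenvalues tend to $\tau^2$, and their eigenvectors are strongly inconsistent. A similar result for growing $n\ll d$ is conjectured in [3, Remark 2].

For independent standardized components, growing $n$ was treated in [4, 5]. Weaker spikes are treated in [6], for independent entries with all moments. Bernstein et al. [7] obtain almost sure limits for fixed $n$, assuming bounded fourth moments of the noise projections and a variance of order $d$ for the squared noise length. Dinh, Le and Ho [8] allow dependence between signal and noise when the effective rank is small relative to $n$, under eighth moments and concentration of quadratic forms. Each of these results restricts the noise distribution beyond its covariance.

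We remove such restrictions. Our main result, Theorem 2, contains a finite sample inequality valid for every distribution with finite variance and all $n$, $d$ and $m$. For fixed $m$ and $\lambda_{m+1}=o(d/n)$, the same theorem characterizes convergence of the spectral measure in the spike directions and lists all of its limits. The law (1) is one member of this list. Theorem 4 gives necessary and sufficient conditions for it at every sample size, provided that the covariance of the scores converges to a matrix $A$ with distinct positive eigenvalues. For fixed $n$, these conditions reduce to a weak law of large numbers for the squared noise length.

Our results are of first order, and do not cover the fluctuations studied in [5] or the weak spikes of [6]. For growing $n$, the statements on individual eigenvalues involve the spectrum of the noise. Section 4 shows that this cannot be avoided.

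Several of the ideas we use are known. Yata and Aoshima [9] showed that for fixed $n$, without mixing, the dual covariance matrix of the noise approaches a random diagonal matrix. Spectral measures in a fixed direction were used to study eigenvectors in [10, 11]. Resolvent equations for outliers appear in [12], and in [13] for unequal noise levels. Deleting one observation is a standard device of random matrix theory, used also in [8]. The new ingredient is Lemma 2, a self-normalized deletion bound that needs only the covariance of the noise.

Section 2 presents the results for one spike, and Section 3 treats the general model. Section 4 relates the results to the geometry of HDLSS data and shows that they are sharp.

## 2. Possible limits with a single spike

Let $n=n_d$ satisfy $n/d\to0$. Suppose that $\lambda_1=\sigma^2d/n$ and $\lambda_2=\dots=\lambda_d=\tau^2$, where $\sigma,\tau>0$ and $d$ is large enough that $\lambda_1>\tau^2$. Put

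$$
y_i=\frac{u_1'X_i}{\sqrt d},\qquad r_i=\frac{\|X_i\|^2}{d}-y_i^2,\qquad 
\mu_d=\sum_{k=1}^d(u_1'\hat u_k)^2\,\delta_{n\hat\lambda_k/d}.
$$

The probability measure $\mu_d$ places the squared cosine of each sample direction at the corresponding scaled eigenvalue.

**Theorem 1.** *In the one spike model above, the following hold.*

*(i) For every $t>0$,*

$$
E\Big|\int\frac{t}{t+x}\,\mu_d(dx)-\Big(1+\sum_{i=1}^n\frac{y_i^2}{r_i+t}\Big)^{-1}\Big|^2\le\frac{\tau^2n}{td}.
$$

*(ii) Suppose that $\sum_iy_i^2\Longrightarrow A$. Then*

$$
\mu_d\Longrightarrow\frac{\tau^2}{A+\tau^2}\,\delta_0+\frac{A}{A+\tau^2}\,\delta_{A+\tau^2}
$$

*if and only if $\sum_iy_i^2\,1\{|r_i-\tau^2|>\epsilon\}\to0$ in probability for every $\epsilon>0$.*

*(iii) Let $n\to\infty$. A nonrandom probability measure on $[0,\infty)$ is the limit of $\mu_d$, for some sequence of distributions with these covariance matrices, if and only if its mean is at most $\sigma^2$.*

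Part (ii) is the law (1), written in terms of $\mu_d$. By part (iii), the covariance matrix alone imposes just one constraint on a nonrandom limit. Parts (i) and (ii) are special cases of Theorems 2(i) and 4(i). Part (iii) is proved in Appendix B.

## 3. Limits under a general spiked model

### 3.1. The spectral measure in the spike directions

Fix $1\le m<d$ and a scale $s>0$. The boundary case corresponds to $s=d/n$. From now on the columns of $U$ may be any orthonormal basis of $\operatorname{span}\{u_1,\dots,u_m\}$. Define

$$
\eta=\frac{\lambda_{m+1}}{s},\qquad y_i=\frac{U'X_i}{\sqrt{ns}},\qquad e_i=\frac{(I-UU')X_i}{\sqrt{ns}},\qquad r_i=\|e_i\|^2 .
$$

The signal $y_i$ and the noise $e_i$ may depend on each other. The only property of the distribution that our inequalities use is

$$
E\,e_ie_i'\preceq(\eta/n)I. \tag{2}
$$

Let $W$ be the $n\times m$ matrix with rows $y_i'$, and put

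$$
K=(e_i'e_j)_{i,j\le n},\quad D=\operatorname{diag}(r_1,\dots,r_n),\quad N=K-D,
$$

$$
G=WW'+K,\qquad G^\circ=WW'+D.
$$

The dual matrix $G$ has the same nonzero eigenvalues as $S/s$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

We compare two random measures on $[0,\infty)$ whose values are positive semidefinite $m\times m$ matrices:

$$
\mu_d=\sum_{k=1}^dU'\hat u_k\hat u_k'U\,\delta_{\hat\lambda_k/s},\qquad M_d=\sum_{i=1}^ny_iy_i'\,\delta_{r_i}.
$$

The first describes the sample PCA. The second is a sum of i.i.d. terms and involves no eigen-decomposition.

Let $\mathcal P$ be the space of such matrix measures with total mass $I_m$, under weak convergence. Let $\mathcal M$ be the space of such measures $M$ for which $\bar M(dr)=M(dr)/(1+r)$ is finite, under weak convergence of $\bar M$. For $z\in\mathbb C\setminus[0,\infty)$ define

$$
Q_\mu(z)=\int\frac{z}{z-x}\,\mu(dx),\qquad H_M(z)=\int\frac{M(dr)}{r-z}.
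$$

**Lemma 1.** *The relation $Q_\mu=(I+H_M)^{-1}$ defines a homeomorphism $\mu=\Phi(M)$ of $\mathcal M$ onto $\mathcal P$.*

For $m=1$ this is a form of the classical duality for Stieltjes functions [14, Ch. 7]. Appendix A gives a proof for all $m$.

**Theorem 2.** *(i) For every distribution with finite variance, all $n,d,m,s$, and all $z=te^{\mathrm i\theta}$ with $t>0$ and $0<\theta<2\pi$,*

$$
E\Big\|Q_{\mu_d}(z)-\Big(I+\sum_{i=1}^n\frac{y_iy_i'}{r_i-z}\Big)^{-1}\Big\|_F^2\le\frac{m\eta}{t\sin^4(\theta/2)}. \tag{3}
$$

*Now let $m$ be fixed, and let $n$, $s$ and the distribution vary with $d$ so that $\eta\to0$.*

*(ii) $\mu_d$ converges in distribution in $\mathcal P$ if and only if $M_d$ converges in distribution in $\mathcal M$. The limits are related by $\mu=\Phi(M)$.*

*(iii) If $n$ is fixed, every limit $M$ has the law of*

$$
\sum_{i=1}^ny_iy_i'\,\delta_{r_i} \tag{4}
$$

*for some i.i.d. pairs $(y_i,r_i)$ in $\mathbb R^m\times[0,\infty)$. If $n\to\infty$, every limit has the law of*

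$$
M_0+\sum_{(y,r)\in\Xi}yy'\,\delta_r. \tag{5}
$$

*Here $M_0\in\mathcal M$ is nonrandom, and $\Xi$ is a Poisson process on $(\mathbb R^m\setminus\{0\})\times[0,\infty)$ whose intensity $\nu$ satisfies $\int\min\{1,\|y\|^2/(1+r)\}\,d\nu<\infty$.*

*Conversely, with suitable distributions and bases $U$, every law (4) occurs for that fixed $n$, and every law (5) occurs along any given sequence with $n\to\infty$ and $n/d\to0$.*

The right side of (3) does not involve $n$, $d$ or the sizes of the spikes. If $\lambda_1=O(s)$, then $\mu_d$ is tight, because $E\operatorname{tr}\int x\,\mu_d(dx)=\sum_{j\le m}\lambda_j/s$. In that case every subsequence has a further subsequence with one of the listed limits.

*Remark 1.* Let $m=1$ and $M=\sigma^2F$, where $F$ is a probability measure whose support has upper endpoint $r_+<\infty$. This is the limit as $n\to\infty$ for Gaussian scores and independent $r_i$ of law $F$. Since $1+H_M$ increases on $(r_+,\infty)$, the measure $\Phi(M)$ has an atom above $r_+$ exactly when $\sigma^2\int(r_+-r)^{-1}F(dr)>1$. Its location $x$ and mass $w$ satisfy

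$$
\sigma^2\int\frac{F(dr)}{x-r}=1,\qquad \frac1w=x\sigma^2\int\frac{F(dr)}{(x-r)^2}.
$$

These are the $d\gg n$ analogues of the formulas in [13].

*Proof of Theorem 2.* The matrix $N$ need not be small in norm. The next lemma shows that it is small on any subspace of low dimension that is built from the observations one row at a time.

**Lemma 2.** *Let $t>0$ with $\eta\le3t$, and let $a:\mathbb R^d\to\mathbb C^p$ be any measurable function. Let $\mathcal V\subset\mathbb C^n$ be the column space of the matrix with rows $a(X_i)'$. There is a random variable $\zeta\ge 0$ with $E\zeta^2\le4p\eta$ such that*

$$
\|NV\|_F\le\zeta\,\|(D+t)^{1/2}V\|
$$

*for all matrices $V$ with columns in $\mathcal V$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $(D+t)^{1/2}\mathcal V$, and put $B=(D+t)^{-1/2}\Pi$. Then $V=B(D+t)^{1/2}V$, so we may take $\zeta=\|NB\|_F$.

Let $F_k$ be the value of $E\|NB\|_F^2$ when all matrices are formed from $k\le n$ observations, with the normalization of the $e_i$ unchanged. We prove $F_k\le4p\eta$ by induction, starting from $F_1=0$.

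Take $k\ge2$ observations. A subscript $(i)$ marks an object formed without the $i$th one. Let $g'$ be the $i$th row of $N(D+t)^{-1/2}$, so that $g_i=0$. The $i$th row of $NB$ has length

$$
\|\Pi g\|=\sup\{|g'v|:v\in\operatorname{range}\Pi,\ \|v\|\le1\}.
$$

Deleting the $i$th coordinate maps the range of $\Pi$ into that of $\Pi_{(i)}$. It does not increase $\|v\|$, and it leaves $g'v$ unchanged. Hence

$$
\|\Pi g\|\le\|e_i'\mathbf E_{(i)}B_{(i)}\|,
$$

where $\mathbf E_{(i)}$ has columns $e_j$, $j\ne i$. The matrix $\mathbf E_{(i)}B_{(i)}$ is independent of $e_i$. By (2),

$$
E\|\Pi g\|^2\le\frac\eta n\,E\operatorname{tr}\big(B_{(i)}^*K_{(i)}B_{(i)}\big).
$$

For any number of observations, $\operatorname{tr}\{B^*(D+t)B\}=\operatorname{rank}\Pi\le p$. Therefore

$$
\operatorname{tr}(B^*KB)\le p-t\|B\|_F^2+\|B\|_F\|NB\|_F\le p+\frac{\|NB\|_F^2}{4t}.
$$

Summing over the $k\le n$ rows and using the induction hypothesis gives

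$$
F_k\le\eta\Big(p+\frac{F_{k-1}}{4t}\Big)\le p\eta\Big(1+\frac\eta t\Big)\le4p\eta.\qquad\square
$$

We return to the theorem. With $\mathbf X=[X_1,\dots,X_n]/\sqrt{ns}$, we have $U'\mathbf X=W'$ and $-z(\mathbf X\mathbf X'-z)^{-1}=I-\mathbf X(G-z)^{-1}\mathbf X'$. Together with the Woodbury identity, this gives

$$
Q_{\mu_d}(z)=I-W'(G-z)^{-1}W=\{I+W'(K-z)^{-1}W\}^{-1}. \tag{6}
$$

The same expressions with $G^\circ$ and $D$ in place of $G$ and $K$ equal $Q^\circ(z):=\{I+H_{M_d}(z)\}^{-1}$. Thus

$$
Q_{\mu_d}(z)-Q^\circ(z)=W'(G-z)^{-1}NV,\qquad V=(G^\circ-z)^{-1}W.
$$

Since $V=(D-z)^{-1}W(I-W'V)$, its columns lie in the space $\mathcal V$ generated by $a(X_i)=y_i/(r_i-z)$, for which $p=m$.

Put $c=\sin(\theta/2)$. For $x\ge0$,

$$
|x-z|^2=(x+t)^2-4xt\cos^2(\theta/2)\ge c^2(x+t)^2 .
$$

As $WW'\preceq G$, $WW'\preceq G^\circ$ and $D\preceq G^\circ$, it follows that

$$
\|W'(G-z)^{-1}\|^2\le\sup_{x\ge0}\frac{x}{|x-z|^2}\le\frac1{4tc^2},
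$$

$$
\|(D+t)^{1/2}V\|^2\le\sup_{x\ge0}\frac{x(x+t)}{|x-z|^2}\le\frac1{c^2}.
$$

Lemma 2 now gives (3) when $\eta\le3t$.

Suppose that $\eta>3t$. For every $\mu\in\mathcal P$, the matrix $Q_\mu(z)-I/2=\frac12\int(z+x)(z-x)^{-1}\mu(dx)$ has norm at most $1/(2c)$. The left side of (3) is therefore at most $m/c^2\le m\eta/(tc^4)$. This proves (i).

For (ii), define

$$
\varrho(\mu,\tilde\mu)^2=\int_1^2\|Q_\mu(-t)-Q_{\tilde\mu}(-t)\|_F^2\,dt .
$$

On the compact space of matrix measures of mass $I_m$ on $[0,\infty]$, the function $\varrho$ is continuous. It separates points, by analyticity and uniqueness of Stieltjes transforms. It therefore metrizes weak convergence on that space, and hence on $\mathcal P$. By (3), $E\varrho(\mu_d,\Phi(M_d))^2\le m\eta\to0$. Slutsky's theorem and Lemma 1 give (ii).

Part (iii) is proved in Appendix B. $\square$

### 3.2. Individual eigenvalues and eigenvectors

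The measure $\mu_d$ does not record eigenvalues whose eigenvectors are orthogonal to the spikes. To recover the ordering, let $\kappa_d=\varphi_1(K)$ be the largest scaled eigenvalue of the noise alone. Since $\hat\lambda_1/s\ge\kappa_d\ge\max_ir_i$, the assumption in part (i) below is necessary for $\hat\lambda_1/s$ to be tight. The symbol $\oplus$ denotes a direct sum.

**Theorem 3.** *Let $m$ be fixed and $\eta\to0$.*

*(i) If $\max_ir_i=O_p(1)$, then*

$$
\max_{k\le2n}\big|\varphi_k(G\oplus D)-\varphi_k(G^\circ\oplus K)\big|\to0
$$

*in probability. In particular, $\hat\lambda_1/s=\max\{\varphi_1(G^\circ),\kappa_d\}+o_p(1)$.*

*(ii) Suppose that $\mu_d\Longrightarrow\mu$ and $\kappa_d\le\kappa+o_p(1)$ for a constant $\kappa$. If $\mu$ almost surely has $m$ atoms $x_1>\dots>x_m>\kappa$, then jointly for $k\le m$,*

$$
(\hat\lambda_k/s,\ U'\hat u_k\hat u_k'U)\Longrightarrow(x_k,\ \mu\{x_k\}).
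$$

Part (i) says that the signal alters the spectrum of $K$ in the same way as it alters that of the diagonal matrix $D$.

*Proof.* (i) Divide $[0,L)$ into $q$ half-open intervals $I_l$ of equal length. Apply Lemma 2 with $t=1$ and $a(X_i)=(y_i1\{r_i\in I_l\})_{l\le q}$. If $P$ is the orthogonal projection onto $\mathcal V$, then for large $d$,

$$
E\|NP\|_F^2\le4(L+1)mq\eta .
$$

Work on the event $\max_ir_i<L$, on which $PW=W$. Let $\bar D$ be obtained from $D$ by rounding each $r_i$ down to the left endpoint of its interval. Then $\bar D$ commutes with $P$, and $\|D-\bar D\|\le L/q$. The matrix $N_\perp=(I-P)N(I-P)$ satisfies $\|N-N_\perp\|\le2\|NP\|$.

The two matrices

$$
(WW'+\bar D+N_\perp)\oplus\bar D\qquad\text{and}\qquad(WW'+\bar D)\oplus(\bar D+N_\perp)
$$

have the same spectrum. Indeed, each is the direct sum of the restrictions of $WW'+\bar D$ and $\bar D$ to $\mathcal V$, and of $\bar D+N_\perp$ and $\bar D$ to $\mathcal V^\perp$. By Weyl's inequality, the maximum in (i) is at most $2L/q+4\|NP\|$. Let $d$, then $q$, then $L$ tend to infinity. The last assertion is the case $k=1$.

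(ii) Since $G-K$ has rank at most $m$, at most $m$ eigenvalues of $S/s$ exceed $\kappa_d$. So $\mu_d$ has at most $m$ atoms above $\max(\kappa_d,\kappa)$. When it has exactly $m$, they are $\hat\lambda_1/s,\dots,\hat\lambda_m/s$, with masses $U'\hat u_k\hat u_k'U$.

By Skorokhod's representation, we may assume that $(\mu_d,\max(\kappa_d,\kappa))\to(\mu,\kappa)$ almost surely. Take small disjoint intervals around the $x_k$, whose endpoints exceed $\kappa$ and carry no $\mu$-mass. Each interval eventually contains an atom of $\mu_d$, and hence exactly one. The mass of that atom tends to the $\mu$-mass of the interval. Shrinking the intervals gives the result. $\square$

We can now say exactly when (1) holds. Let $\tau>0$, and abbreviate $\varphi_k=\varphi_k(A)$ and $v_k=v_k(A)$. Partial fractions give

$$
\mu_A:=\Phi(A\delta_{\tau^2})=\sum_{k=1}^mv_kv_k'\,\frac{\tau^2\delta_0+\varphi_k\,\delta_{\varphi_k+\tau^2}}{\varphi_k+\tau^2}.
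$$

The relevant condition is that the observations carrying the signal have squared noise length near $\tau^2$:

$$
\sum_{i=1}^n\|y_i\|^2\,1\{|r_i-\tau^2|>\epsilon\}\to0\quad\text{in probability, for every }\epsilon>0. \tag{7}
$$

**Theorem 4.** *Let $m$ be fixed, $\eta\to0$ and $W'W\Longrightarrow A$. The sequence of sample sizes is arbitrary.*

*(i) $\mu_d\Longrightarrow\mu_A$ if and only if (7) holds.*

*Assume further that the eigenvalues of $A$ are almost surely distinct and positive.*

*(ii) The conclusions*

$$
\Big(\frac{\hat\lambda_k}{s},\ U'\hat u_k\hat u_k'U\Big)_{k\le m}\Longrightarrow\Big(\varphi_k+\tau^2,\ \frac{v_kv_k'}{1+\tau^2/\varphi_k}\Big)_{k\le m},\qquad\frac{\hat\lambda_{m+1}}s\le\tau^2+o_p(1) \tag{8}
$$

*hold if and only if (7) holds and $\kappa_d\le\tau^2+o_p(1)$.*

*(iii) For fixed $n$, (8) holds if and only if $r_1\to\tau^2$ in probability. In that case $\hat\lambda_k/s\to\tau^2$ in probability for $m<k\le n$.*

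With $s=d/n$, the sphericity condition of [3] implies $\eta\to0$, and [3, Lemma 1] gives $r_1\to\tau^2$. So part (iii), together with (9) below, contains Theorem 2 of [3] whenever the limiting eigenvectors there are unique up to sign and $A$ is nonsingular. Part (i) also covers ties.

*Remark 2.* Theorem 4 decides the conjecture of [3] on the boundary scale. Let $s=d/n$, $\lambda_j=\sigma_j^2d/n$ for $j\le m$, and $\lambda_{m+1}=o(d/n)$. Suppose that the squares of the scores $Z_j=\lambda_j^{-1/2}u_j'X_1$, $j\le m$, are uniformly integrable. The sum in (7) has expectation

$$
\sum_{j\le m}\sigma_j^2\,E\big[Z_j^2\,1\{|r_1-\tau^2|>\epsilon\}\big].
$$

Hence the weak law $r_1\to\tau^2$ implies (7), however $n$ grows. The ordered form (8) also needs the bound on $\kappa_d$. Since $E\|N\|_F^2\le\sum_{j>m}\lambda_j^2/s^2$, that bound holds, for example, if this sum tends to zero and $\max_ir_i\le\tau^2+o_p(1)$.

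*Proof of Theorem 4.* We use the following fact twice. If $0\le a_d\le b_d$ have the same finite limit in distribution, then $b_d-a_d\to0$ in probability. This follows from tightness and $E(e^{-a_d}-e^{-b_d})\to0$.

(i) Condition (7) implies $M_d\Longrightarrow A\delta_{\tau^2}$, so Theorem 2(ii) gives $\mu_d\Longrightarrow\mu_A$. Conversely, if $\mu_d\Longrightarrow\mu_A$, then $M_d\Longrightarrow A\delta_{\tau^2}$ by the same theorem. Take a continuous $f$ with $0\le f\le1$ and $f(\tau^2)=1$, vanishing outside $[\tau^2-\epsilon,\tau^2+\epsilon]$. The fact above, with $a_d=\operatorname{tr}\int f\,dM_d$ and $b_d=\operatorname{tr}W'W$, gives (7).

(ii) Sufficiency follows from (i), Theorem 3(ii) and $\hat\lambda_{m+1}/s\le\kappa_d$.

Conversely, assume (8). Then $\sum_{k\le m}\hat\lambda_k\|U'\hat u_k\|^2/s\Longrightarrow\operatorname{tr}A$, while the same sum over all $k$ equals $\operatorname{tr}W'W$. Hence the part of $\mu_d$ coming from $k>m$ has first moment tending to zero, and so concentrates at $0$. Its mass is $I-\sum_{k\le m}U'\hat u_k\hat u_k'U$. Therefore $\mu_d\Longrightarrow\mu_A$, and (7) follows from (i).

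By (8), $\max_ir_i=O_p(1)$. With (7), this gives $\|(D-\tau^2)W\|_F\to0$ in probability. Let $P$ project onto the column space of $W$. Since $A$ is nonsingular, $\|(D-\tau^2)P\|\to0$ in probability. Lemma 2 with $a(X_i)=y_i$ and $t=1$ gives $\|NP\|\to0$ in probability. So, with $K_\perp=(I-P)K(I-P)$,

$$
K=\tau^2P+K_\perp+o_p(1),\qquad G=(WW'+\tau^2P)+K_\perp+o_p(1)
$$

in operator norm. The second relation gives

$$
\hat\lambda_{m+1}/s\ge\min\{\varphi_m(W'W)+\tau^2,\ \varphi_1(K_\perp)\}-o_p(1).
$$

As $\varphi_m>0$, (8) forces $\varphi_1(K_\perp)\le\tau^2+o_p(1)$. The first relation then gives the bound on $\kappa_d$.

(iii) With probability $P(|r_1-\tau^2|>\epsilon)^n$, all indicators in (7) equal one, and the sum is $\operatorname{tr}W'W$. Since $\operatorname{tr}A>0$, condition (7) forces $r_1\to\tau^2$.

Conversely, let $r_1\to\tau^2$. Then (7) holds because $n$ is fixed. By (2), $E\{(e_i'e_j)^2\mid X_i\}\le\eta r_i/n$ for $j\ne i$, so $K\to\tau^2I_n$ in probability. Part (ii) gives (8), and Weyl's inequality gives the remaining eigenvalues. $\square$

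### 3.3. The centered sample covariance matrix

Because (3) places no condition on the signal, centering can be treated as one more spike of infinite strength. Let $\tilde\mu_d$ be defined like $\mu_d$, from the centered sample covariance matrix with divisor $n$. That matrix is unchanged when a common mean is added to the observations.

**Proposition 1.** *Let $t>0$, and let $\bar y_t$ be the average of the $y_i$ with weights proportional to $1/(r_i+t)$. For every distribution with finite variance and all $n,d,m,s$,*

$$
E\Big\|Q_{\tilde\mu_d}(-t)-\Big(I+\sum_{i=1}^n\frac{(y_i-\bar y_t)(y_i-\bar y_t)'}{r_i+t}\Big)^{-1}\Big\|_F^2\le\frac{(m+1)\eta}{t}.
$$

*Proof.* The proof of (3) used only (2) and the fact that the pairs $(y_i,e_i)$ are i.i.d. Apply it after appending a constant coordinate $L$ to each $y_i$, and keep the upper left $m\times m$ blocks.

Let $C=I-n^{-1}1_n1_n'$. By block inversion, $(G+L^21_n1_n'+t)^{-1}\to C(CGC+t)^{-1}C$ as $L\to\infty$. So by (6), the block of the first matrix tends to $Q_{\tilde\mu_d}(-t)$. The block of the second matrix is

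$$
\Big(I+H_{M_d}(-t)-\frac{L^2w^2}{1+L^2w}\,\bar y_t\bar y_t'\Big)^{-1},\qquad w=\sum_i\frac1{r_i+t},
$$

which tends to the matrix in the statement. Fatou's lemma completes the proof. $\square$

### 3.4. Angles between sample and population subspaces

Let $\mathcal B\subset[0,\infty)$ be a Borel set. Apart from zeros, the eigenvalues of $\mu_d(\mathcal B)$ are the squared cosines of the canonical angles between $\operatorname{span}\{u_1,\dots,u_m\}$ and $\operatorname{span}\{\hat u_k:\hat\lambda_k/s\in\mathcal B\}$. In the setting of Theorem 2(ii), they converge jointly to the eigenvalues of $\Phi(M)(\mathcal B)$, provided that the boundary of $\mathcal B$ almost surely carries no mass of $\Phi(M)$.

For $j>m$, the identity $E\sum_k\hat\lambda_k(u_j'\hat u_k)^2=\lambda_j$ gives

$$
E\sum_{k:\ \hat\lambda_k\ge\epsilon s}(u_j'\hat u_k)^2\le\eta/\epsilon. \tag{9}
$$

Thus, when $\eta\to0$, the direction $\hat u_j$ is strongly inconsistent whenever $\hat\lambda_j/s$ stays away from zero.

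## 4. Geometry of the noise

The geometric representation of [1], as extended in [9], says that for fixed $n$ the noise vectors become mutually orthogonal. The matrix $G^\circ$ is the Gram matrix of data in which they are exactly orthogonal and keep their lengths. When $n$ grows, orthogonality can fail badly. Theorem 2 shows that the orthogonal model still describes the PCA in the spike directions, as long as $m\eta\to0$. The next result shows that no model based on the scores and noise lengths has a better order of accuracy.

**Proposition 2.** *Let $m\ge1$, $n\ge\max(2,m)$ and $q\ge2$ be integers, and let $s=1$. There is a distribution with $\eta=1/q$ such that every function $T$ of $(y_i,r_i)_{i\le n}$ satisfies*

$$
E\|Q_{\mu_d}(-1)-T\|_F^2\ge m\eta/850 .
$$

*Proof.* Take $d=m+mq$. Let $u_1,\dots,u_m$ be the first coordinate vectors, and split the other coordinates into $m$ blocks of size $q$. With probability $1-m/n$, put $X=0$. Otherwise put $X=\sqrt n(\varepsilon u_J+\xi)$. Here $J$ is uniform on $\{1,\dots,m\}$, $\varepsilon$ is an independent random sign, and $\xi$ has independent symmetric entries $\pm q^{-1/2}$ in block $J$ and zeros elsewhere. The covariance matrix is $I_m\oplus q^{-1}I_{mq}$.

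The labels and signs are determined by the $y_i$. Exactly two observations have label $j$ with probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. If these are observations $i$ and $l$, then by (6) the $j$th diagonal entry of $Q_{\mu_d}(-1)$ is

$$
\frac{2+\gamma}{4+\gamma},\qquad\gamma=\varepsilon_i\varepsilon_l\,\xi_i'\xi_l\in[-1,1].
$$

Given all scores and noise lengths, $\gamma$ has variance $1/q$. The displayed function has derivative at least $2/25$ on $[-1,1]$, so its conditional variance is at least $4/(625q)$. Summing over $j$ gives the lower bound $2m/(625eq)\ge m\eta/850$. $\square$

A second example shows that the condition on $\kappa_d$ in Theorem 4(ii) does not follow from (7). In the model of Section 2 with $\sigma<\tau=1$, take

$$
X=\big(\sigma\sqrt{d/n}\,\varepsilon,\ \sqrt{d-1}\,\varepsilon'f_J\big),
$$

where $\varepsilon,\varepsilon'$ are random signs and $f_J$ is a uniformly chosen coordinate vector of $\mathbb R^{d-1}$, all independent. Then $W'W=\sigma^2$ and $r_i=1-1/d$. Hence $\mu_d\Longrightarrow\mu_{\sigma^2}$ for every sequence $n=o(d)$.

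If $n=o(\sqrt d)$, all labels $J_i$ are distinct with probability tending to one, and (8) holds. If $n/\sqrt d\to\infty$, two labels coincide with probability tending to one, so $n\hat\lambda_1/d\ge\kappa_d\ge2-2/d$. The limit $\mu_{\sigma^2}$ has no mass above $1+\sigma^2<2$. Therefore $u_1'\hat u_1\to0$ in probability. The first sample direction is then strongly inconsistent, and the overlap predicted by (1) is carried by later components.

## Appendix A. Proof of Lemma 1

For a finite positive semidefinite matrix measure $\beta$ on $[0,\infty)$ and $t>0$, put

$$
T_\beta(t)=\int\frac{1+x}{t+x}\,\beta(dx).
$$

We first note a continuity property. Suppose that $T_{\beta_k}(t)\to T(t)$ for all $t>0$, and that $T(t)\to0$ as $t\to\infty$. Then $\beta_k$ converges weakly to the unique $\beta$ with $T_\beta=T$.

Indeed, the masses $T_{\beta_k}(1)$ are bounded, so subsequential limits exist on $[0,\infty]$. The closed span of the integrands contains $1$ and, by differentiation in $t$, all powers of $1/(2+x)$. It is therefore $C[0,\infty]$, and the limit is unique. Its mass at infinity is $\lim_{t\to\infty}T(t)=0$.

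This property applies to both spaces, since

$$
T_{\bar M}(t)=H_M(-t),\qquad T_\mu(t)=I+(t^{-1}-1)Q_\mu(-t).
$$

A finitely supported $M$ can be written as $\sum_iy_iy_i'\delta_{r_i}$. The algebraic identity (6), applied to data with orthogonal noise vectors of squared lengths $r_i$, produces $\mu\in\mathcal P$ with $Q_\mu=(I+H_M)^{-1}$.

Conversely, write a finitely supported $\mu\in\mathcal P$ as $\sum_kb_kb_k'\delta_{x_k}$. Let $U$ have rows $b_k'$, so that $U'U=I$, and let $\mathbf X=\operatorname{diag}(\sqrt{x_k})$. Then (6) and the spectral decomposition of $K$ produce a corresponding $M$.

Finitely supported measures are dense in both spaces. Let $(M_k,\mu_k)$ be corresponding pairs. If $M_k\to M$, then $Q_{\mu_k}(-t)\to\{I+H_M(-t)\}^{-1}$, and this limit tends to $I$ as $t\to\infty$. Hence $\mu_k$ converges in $\mathcal P$. If $\mu_k\to\mu$, then $Q_\mu(-t)$ is positive definite and $H_{M_k}(-t)\to Q_\mu(-t)^{-1}-I$, and this limit tends to $0$ as $t\to\infty$. Hence $M_k$ converges in $\mathcal M$.

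In both cases the limits satisfy $Q_\mu(I+H_M)=I$ on the negative axis, and so on $\mathbb C\setminus[0,\infty)$ by analyticity. This proves existence, uniqueness and continuity in both directions. $\square$

## Appendix B. Derivation of the list of limits

*Proof of Theorem 2(iii).* Let $M_d\Longrightarrow M$. Suppose first that $n$ is fixed. The i.i.d. summands $y_iy_i'\delta_{r_i}$ are dominated by $M_d$, so they are tight in $\mathcal M$. They lie in the closed set $\{yy'\delta_r:y\in\mathbb R^m,\ r\ge0\}$. Passing to a subsequence along which they converge gives (4).

For $n\to\infty$ we follow the classical argument for null arrays of random measures [15]. Put $a=\|y_1\|^2/(1+r_1)$ and $\omega=y_1/\|y_1\|$. Let $\Gamma_d$ be the law of $(a,\omega,r_1)$ on $\{y_1\neq0\}$, multiplied by $n(1-e^{-a})$. We regard it as a measure on the compact space $[0,\infty]\times\mathbb S^{m-1}\times[0,\infty]$.

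Let $F$ be a continuous function on $[0,\infty]$ with positive definite values. The function

$$
g_F(a,\omega,r)=\frac{1-\exp\{-a\,\omega'F(r)\omega\}}{1-e^{-a}}
$$

extends continuously, with value $\omega'F(r)\omega$ at $a=0$ and value $1$ at $a=\infty$. By independence,

$$
E\exp\Big\{-\int\operatorname{tr}(F\,d\bar M_d)\Big\}=\Big(1-\frac1n\int g_F\,d\Gamma_d\Big)^n .
$$

For $F=I$ we have $g_F=1$, and the left side has a positive limit. So the masses of $\Gamma_d$ are bounded. Any subsequential limit $\Gamma$ satisfies

$$
E\exp\Big\{-\int\operatorname{tr}(F\,d\bar M)\Big\}=\exp\Big\{-\int g_F\,d\Gamma\Big\}. \tag{B.1}
$$

Take $F(r)=(1+r)(k+r)^{-1}I$ and let $k\to\infty$. The left side of (B.1) tends to one, while $g_F=1$ wherever $a=\infty$ or $r=\infty$. Hence $\Gamma$ gives no mass to those points.

Define $\bar M_0(\mathcal B)=\int_{\{a=0,\ r\in\mathcal B\}}\omega\omega'\,d\Gamma$. Let $\nu$ be the image of $(1-e^{-a})^{-1}\Gamma$, restricted to $a>0$, under the map $(a,\omega,r)\mapsto(\sqrt{a(1+r)}\,\omega,\ r)$. It satisfies the stated integrability condition because $\Gamma$ is finite. The right side of (B.1) is then the Laplace functional of (5). The functions $F$ form a cone that spans all continuous symmetric matrix functions on $[0,\infty]$, so this functional determines the law.

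For the converse, given a law for $(y,r)$, set

$$
X=\sqrt{ns}\,\big(\varepsilon y,\ \sqrt r\,\xi\big), \tag{B.2}
$$

where $\varepsilon$ is a random sign and $\xi$ is uniform on the unit sphere of $\mathbb R^{d-m}$, with $\varepsilon$, $\xi$ and $(y,r)$ independent. The covariance matrix of $X$ is

$$
s\Big\{nE\,yy'\ \oplus\ \frac{nE\,r}{d-m}\,I_{d-m}\Big\}.
$$

Suppose that $r$ is uniformly bounded and that the eigenvalues of $nE\,yy'$ are bounded away from zero. Since $n/d\to0$, the first $m$ coordinate vectors then span the leading eigenspace for large $d$, and $\eta\to0$. We take them as the columns of $U$.

For fixed $n$, this realizes (4) whenever $(y,r)$ is bounded and $E\,yy'$ is nonsingular.

For $n\to\infty$, let $\nu$ have finite mass $|\nu|$ and bounded support, and let $M_0=\sum_{l\le L}c_lc_l'\delta_{\rho_l}$ with $\sum_lc_lc_l'$ nonsingular. With probability $|\nu|/n$, draw $(y,r)$ from $\nu/|\nu|$. Otherwise put $(y,r)=(\sqrt{L/n}\,c_l,\ \rho_l)$, with $l$ uniform on $\{1,\dots,L\}$. The law of large numbers and the Poisson limit theorem show that $M_d$ converges to (5).

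By truncation and discretization, these special laws are dense among the laws (4) and (5), respectively. A diagonal choice, in which the index of approximation grows slowly enough with $d$, realizes every remaining law while keeping $\eta\to0$. $\square$

*Proof of Theorem 1(iii).* Since $E\int x\,\mu_d(dx)=\sigma^2$, Fatou's lemma shows that a nonrandom limit has mean at most $\sigma^2$.

Conversely, let $\mu$ have mean at most $\sigma^2$, and put $M=\Phi^{-1}(\mu)$. Letting $t\to\infty$ in

$$
t\{1-Q_\mu(-t)\}=tH_M(-t)\,Q_\mu(-t)
$$

shows that the mass of $M$ equals the mean of $\mu$. By truncating $M$ and placing the missing mass far to the right, we can approximate it in $\mathcal M$ by measures of mass exactly $\sigma^2$ and bounded support. By a diagonal choice, it suffices to realize such a measure $M$.

Let $p=n^{-1/2}$. With probability $p$, put $y=\sigma/\sqrt{np}$ and draw $r$ from $M/\sigma^2$. Otherwise put $y=0$, and let $r$ be the constant that makes $E\,r=\tau^2(d-1)/d$. This constant is positive for large $d$. With $s=d/n$, the vector (B.2) has exactly the required covariance matrix. Since $np\to\infty$, the law of large numbers gives $M_d\to M$ in probability, and Theorem 2(ii) applies. $\square$
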